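# How Uneven Can the Design Be in Free Discontinuity Regression?

Claude

*Autonomous unpublished manuscript*

### Two Sharp Thresholds in the Plane

**Abstract.** Free Discontinuity Regression weights the Mumford–Shah functional by the density $f_X$ of the regressors and solves a convex relaxation. Its theory requires only that $c\le f_X\le 1/c$ for some $c>0$. We ask whether the value of $c$ matters, and find two different sharp thresholds in the plane. The non-convex functional recovers the discontinuity set under every such design if and only if $c\ge\sqrt2-1$. Below this value, a generic design forces every minimizer to jump on a dense set, for all tuning parameters and even when the regression function is linear. The relaxation becomes exact at large fidelity weights, for every such design and every Lipschitz regression function, if and only if $c\ge 1/2$. Below this value, a generic design produces a relaxation gap for all tuning parameters and all regression functions that are not locally constant almost everywhere. Convexification therefore lowers the tolerable ratio between the largest and smallest density from $3+2\sqrt2$ to $4$. The positive results include both endpoints, need no continuity of the design, and have absolute constants. The main tool is a calibration for functions whose gradient lies only in weak $L^4$.

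## 1 Introduction

Spatial data are rarely sampled evenly. Mobile devices, shops and survey respondents cluster in towns, and their density can change several-fold across a district line. A method that searches for jumps in a regression surface should not mistake such features of the design for features of the surface.

Gunsilius and Van Dijcke (2023) proposed *Free Discontinuity Regression* (FDR) to estimate a surface together with its jumps. They weight the fidelity and roughness terms of the Mumford–Shah functional by the design density $f_X$. They then convexify by the method of calibrations (Alberti et al., 2003; Pock et al., 2009) and report the $0.5$-level set of the solution. The density is assumed to lie between $c$ and $1/c$, with $c>0$ arbitrary. Their identification theorem concerns the Hausdorff limit of a graph as the fidelity weight $\lambda$ grows. It leaves open whether small false jumps disappear, and whether the relaxed solution is an indicator function at any finite $\lambda$, as they observe numerically.

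We show that the value of $c$ is decisive, and that the convex and non-convex problems have different critical values. Table 1 summarizes the outcome for a surface without jumps.

**Table 1: A non-constant Lipschitz surface and designs with $c\le f_X\le 1/c$**

| Permitted ratio $c^{-2}$ | Non-convex minimizer | Convex relaxation |
|---|---|---|
| at most $4$ | no jumps | tight |
| above $4$, at most $3+2\sqrt2$ | no jumps | not tight |
| above $3+2\sqrt2$ | dense jump set | not tight |

*Notes:* "No jumps" and "tight" hold for all designs once $\lambda$ exceeds a bound that does not depend on the design. The failures hold for a generic design and all tuning parameters.

There are two thresholds because the two problems test the smooth fit $w$ in different ways. This fit solves an elliptic equation with conductivity $f_X$. An actual jump pays off only if the Dirichlet energy of $w$ in some disk is large compared with the radius, so the critical regularity is Hölder continuity of order $1/2$. The relaxation can also profit from large gradients that are thinly scattered, and its critical regularity is $\nabla w\in L^{4,\infty}$. The worst Hölder exponent is $\frac4\pi\arctan c$ (Piccinini and Spagnolo, 1972). The worst integrability exponent is $2/(1-c)$ (Astala, 1994; Leonetti and Nesi, 1997; Faraco, 2003; Astala et al., 2008). These reach their critical values at $c=\sqrt2-1$ and $c=1/2$.

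Our results connect three literatures. The first studies exactness of the relaxation. Chambolle (2001) proved exactness in one dimension. For a constant weight and large $\lambda$, Alberti et al. (2003, Section 5) calibrate the smooth fit when the data lie in $W^{2,p}$ with $p$ above the dimension, and Morini (2002) allows smooth jump sets. These constructions use a bounded gradient, which a measurable weight destroys. In the other direction, Carioni and Patrini (2026) recently found a gap at the crack tip. Our Lemma 5 uses their competitor, and we also borrow their logarithmic cutoff. We add a sufficient condition at the same critical exponent, and we obtain gaps at minimizers that have no jump.

The second literature studies when jumps appear. Richardson (1992) proved convergence of the jump set as $\lambda\to\infty$ for a constant weight. In fracture mechanics, it is known that singularities stronger than $r^{1/2}$ start cracks while weaker ones resist them (Francfort and Marigo, 1998; Chambolle et al., 2008; Babadjian and Giacomini, 2014). That principle lies behind Theorem 2. We establish it for global minimizers with an arbitrary measurable weight, including the borderline exponent.

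The third is the theory of composites, which supplies our unfavourable designs. They are built from the checkerboard of Piccinini and Spagnolo (1972) and Kellogg (1974), and from a version of the layered construction of Milton (1986), Faraco (2003) and Astala et al. (2008). The linear exponents are due to these authors. To our knowledge, neither threshold has been established for a free discontinuity problem.

## 2 Free Discontinuity Regression under an Uneven Design

### 2.1 Regression framework

Let $Y=f(X)+\varepsilon$ with $\mathbb E[\varepsilon\mid X]=0$, where $X$ takes values in $\mathcal X=(0,1)^2$ and $f\in L^\infty(\mathcal X)$. We write $a=f_X$ and, for $0<c<1$, consider the designs
$$\mathcal D(c)=\Big\{a\in L^1(\mathcal X):\ c\le a\le 1/c,\ \int_{\mathcal X}a=1\Big\}.$$
This set is complete in the $L^1$ distance. A property holds for a *generic* design if it holds on a countable intersection of dense open subsets.

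### 2.2 The non-convex and the convex problem

For $\lambda,\nu>0$ and $u\in SBV(\mathcal X)$ with discontinuity set $S_u$, let
$$E(u)=\lambda\int_{\mathcal X}a(u-f)^2+\int_{\mathcal X}a|\nabla u|^2+\nu\,\mathcal H^1(S_u).\tag{1}$$
Minimizers exist and are bounded by $\|f\|_\infty$. The *smooth fit* $w$ is the minimizer of $E$ over $H^1(\mathcal X)$. It is continuous and solves $\operatorname{div}(a\nabla w)=\lambda a(w-f)$ with Neumann boundary conditions.

The relaxation is posed over the class $\mathcal C$ of locally $SBV$ functions $v:\mathcal X\times\mathbb R\to[0,1]$ that decrease in $t$ from $1$ to $0$. With the probability measures $\mu_x=-D_tv(x,\cdot)$, its objective is
$$\mathcal E(v)=\lambda\iint a(t-f)^2\,d\mu_x\,dx+\sup_p\Big\{\int p\cdot D_xv-\iint\frac{|p|^2}{4a}\,d\mu_x\,dx\Big\}.\tag{2}$$
The supremum is over $p\in C_c(\mathcal X\times\mathbb R;\mathbb R^2)$ such that $|\int_{t_1}^{t_2}p(x,t)\,dt|\le\nu$ for all $x,t_1,t_2$. The FDR estimator is the $0.5$-level set of a minimizer.

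Formula (2) is the objective of Gunsilius and Van Dijcke (2023), with the last component of the test field set to its smallest admissible value. The two agree when $a$ and $f$ are continuous. In general, (2) lets that component be discontinuous in $x$, which preserves the basic identity for subgraph indicators $\mathbf 1_u(x,t)=\mathbf 1\{t<u(x)\}$.

**Proposition 1.** *For every $u\in SBV(\mathcal X)$, $\mathcal E(\mathbf 1_u)=E(u)$.*

**Definition 1.** The relaxation is *tight* if $\inf_{\mathcal C}\mathcal E=\min E$.

If it is not tight, no indicator $\mathbf 1_u$ with $u\in SBV(\mathcal X)$ solves it.

## 3 Statistical Properties

We state the results here and prove them in Appendix B.

### 3.1 Tightness of the relaxation

Call $f$ *flat* if almost every point has a neighbourhood on which $f$ is almost everywhere constant. A flat Lipschitz function is constant.

**Theorem 1.**

*(i) There is an absolute constant $\varepsilon_0>0$ with the following property. Let $a$ be measurable with $1/2\le a\le2$, and suppose that*
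$$|f(x)-f(y)|\le\varepsilon_0\,\nu^{1/2}\lambda^{-1/4}\qquad\text{whenever }|x-y|\le\lambda^{-1/2}.\tag{3}$$
*Then every $v\in\mathcal C$ satisfies*
$$\mathcal E(v)\ge E(w)+\frac\lambda2\iint a(t-w)^2\,d\mu_x\,dx.\tag{4}$$
*In particular the relaxation is tight, $\mathbf 1_w$ is its only solution, and the FDR estimator is the continuous function $w$.*

*(ii) Let $c<1/2$. For a generic $a\in\mathcal D(c)$, the relaxation fails to be tight for all $\lambda,\nu>0$ and all $f\in L^\infty(\mathcal X)$ that are not flat.*

An $L$-Lipschitz function satisfies (3) once $\lambda\ge\varepsilon_0^{-4}L^4/\nu^2$. Up to a constant, the right side of (3) is the height at which an isolated step begins to be detected (Blake and Zisserman, 1987). Part (ii) covers surfaces with and without jumps.

### 3.2 Identification of the discontinuity set

**Theorem 2.**

*(i) There is an absolute constant $C_*$ with the following property. Let $a$ be measurable with $\sqrt2-1\le a\le\sqrt2+1$, and let $x\in\mathcal X$. Suppose that $f$ is $L$-Lipschitz on $\mathcal X\cap B(x,C_*\lambda^{-1/2})$ and that $\lambda\ge C_*L^4/\nu^2$. Then every minimizer of $E$ is continuous and of class $H^1$ on $\mathcal X\cap B(x,\lambda^{-1/2})$.*

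*(ii) Let $c<\sqrt2-1$. For a generic $a\in\mathcal D(c)$, the following holds for all $\lambda,\nu>0$ and $f\in L^\infty(\mathcal X)$. Every minimizer $u$ of $E$ has $\mathcal H^1(S_u\cap B)>0$ for every disk $B\subset\mathcal X$ on which $f$ is not almost everywhere constant.*

A dense set of finite length is not essentially closed. Part (ii) therefore also shows that the existence theorem of De Giorgi et al. (1989) for closed jump sets does not extend to these weights.

For identification we use the conditions on $f$ of Gunsilius and Van Dijcke (2023).

**Assumption 1.** The function $f\in SBV(\mathcal X)$ is bounded and $\int|\nabla f|^2+\mathcal H^1(S_f)<\infty$. Every disk centred on $S_f$ meets $S_f$ in positive length, and $f$ is Lipschitz on each set at positive distance from $S_f$.

**Corollary 1.** *Fix $\nu>0$. The following statement holds if and only if $c\ge\sqrt2-1$: for every $a\in\mathcal D(c)$, every $f$ satisfying Assumption 1 and every choice of minimizers $u_\lambda$ of $E$, the sets $S_{u_\lambda}$ converge to $S_f$ in Hausdorff distance as $\lambda\to\infty$.*

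When $S_f$ is empty, convergence means that $S_{u_\lambda}$ is eventually empty.

### 3.3 Smooth designs and estimated inputs

Generic designs are rough. The same thresholds govern smooth designs if $\lambda$ must be chosen without knowing their modulus of continuity.

**Corollary 2.** *Let $f$ be Lipschitz and non-constant, and fix any $\lambda,\nu>0$. If $c<1/2$, the relaxation is not tight for some $C^\infty$ density in $\mathcal D(c)$. If $c<\sqrt2-1$, there is a $C^\infty$ density in $\mathcal D(c)$ for which every minimizer of $E$ has a jump set of positive length.*

Theorem 1(i) also applies when estimates are substituted in (2), since it requires continuity of neither input. Suppose that $f$ is $L$-Lipschitz, that $\sup|\hat f-f|\le\delta$, and that the estimated density is clipped to $[1/2,2]$. Then FDR reports no jump provided that
$$L\lambda^{-1/2}+2\delta\le\varepsilon_0\nu^{1/2}\lambda^{-1/4}.$$
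This statement is deterministic, so it holds under any dependence among the errors.

## 4 Application: A Linear Trend

Take $f(x)=x_1$, $\nu=1$ and any $\lambda\ge\max(C_*,\varepsilon_0^{-4})$.

For $c=0.5$, both problems return the smooth fit under every design. For $c=0.45$, the smooth fit is still the unique minimizer of $E$ under every design. Yet for some $C^\infty$ design the relaxed value is strictly smaller. The gap then occurs with linear data, smooth coefficients, and a unique minimizer that is smooth in $\mathcal X$. For $c=0.4$, a generic design makes every minimizer of $E$ jump inside every disk.

Gunsilius and Van Dijcke (2023) use a uniform weight in their study of internet shutdowns, so the negative results do not apply to it. Our results support that choice, and show how much reweighting is safe.

## 5 Conclusion

The bound on the design density is a substantive assumption in Free Discontinuity Regression. In the plane, the non-convex functional identifies the discontinuity set up to a density ratio of exactly $3+2\sqrt2$. The relaxation is eventually tight on Lipschitz surfaces up to a ratio of exactly $4$.

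**Outlook.** Our results concern the continuum problems, not their finite-difference approximations. Theorem 1(i) treats surfaces without detectable jumps. We have not determined whether the $0.5$-level set itself has false jumps when tightness fails. We also do not know the thresholds in higher dimensions, since both positive results use planar estimates.

## Appendix A: Mathematical Notation and Known Results

We write $B_r$ for a disk of radius $r$, $|F|$ for area and $\nabla u$ for the approximate gradient. A function $h$ is *$a$-harmonic* if $\operatorname{div}(a\nabla h)=0$. In Sections B.2–B.4, the constants $C$ are absolute.

**(F1) $SBV$ functions** (Ambrosio et al., 2000). We use Ambrosio's compactness and lower semicontinuity theorems. If $\mathcal H^1(S_u)<\infty$, then $\mathcal H^1(S_u\cap B_r(x))/2r$ tends to $1$ at $\mathcal H^1$-almost every $x\in S_u$, and to $0$ at Lebesgue-almost every $x$. The radii $\rho<r$ for which $\partial B_\rho$ meets $S_u$ have measure at most $\mathcal H^1(S_u\cap B_r)$. If $\nabla u\in L^2$, then for almost all other radii the two traces of $u$ on $\partial B_\rho$ agree and lie in $H^1(\partial B_\rho)$, with derivative the tangential part of $\nabla u$. We call these radii *good*.

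**(F2) Elliptic estimates** (Gilbarg and Trudinger, 1983, Chapter 8; Meyers, 1963). Solutions of $\operatorname{div}(a\nabla h)=a(h-f)$ are continuous, and for $R\le1$,
$$\sup_{B_R}|h|\le C\big(R^{-1}\|h\|_{L^2(B_{2R})}+\|f\|_{L^\infty(B_{2R})}\big).$$
There is $p_0>2$, depending only on $c$, such that for $f=0$ and $1\le\rho\le3$ one has $\|h\|_{W^{1,p_0}(B_\rho)}\le C\|h\|_{H^1(\partial B_\rho)}$. Here we use that $H^1$ data on a circle extend to $W^{1,3}$ of the disk.

**(F3) Energy decay** (Piccinini and Spagnolo, 1972). If $c\le a\le1/c$ is scalar and $h$ is $a$-harmonic, then $r^{-2\alpha}\int_{B_r}a|\nabla h|^2$ is nondecreasing in $r$, where $\alpha=\frac4\pi\arctan c$. Note that $\alpha=1/2$ for $c=\sqrt2-1=\tan(\pi/8)$.

**(F4) Area distortion** (Astala, 1994, Theorem 1.1). A $K$-quasiconformal map $\Phi$ of the unit disk onto itself with $\Phi(0)=0$ satisfies $|\Phi(F)|\le C_K|F|^{1/K}$ for all Borel sets $F$.

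**(F5) Sobolev replacement** (Conti et al., 2017, Proposition 3.2). Let $U\in SBV(B_8;\mathbb R^2)$ have $\nabla U\in L^2$ and $\mathcal H^1(S_U)$ sufficiently small. There is $W\in H^1(B_4;\mathbb R^2)$ that equals $U$ outside a union of disks of total radius at most $C\mathcal H^1(S_U)$. Its symmetric gradient has $L^2$ norm at most $C\|\nabla U\|_2$.

**(F6) Periodic homogenization** (Allaire, 1992). Let $b$ be $\mathbb Z^2$-periodic with values in $[c,1/c]$. For $e\in\mathbb R^2$, let $W_e$ be the periodic gradient field with mean $e$ and $\operatorname{div}(bW_e)=0$. It is linear in $e$. Suppose that $h_j\rightharpoonup h$ in $H^1(U)$ and that $\operatorname{div}(b(jx)\nabla h_j)$ is bounded in $L^2$. Then $\nabla h_j$ two-scale converges to $W_{\nabla h(x)}(y)$. In particular, $L^p$ bounds pass to this limit, and for bounded periodic $\Xi$,
$$\nabla h_j(x)\cdot\Xi(jx)\rightharpoonup\int_{[0,1]^2}W_{\nabla h(x)}\cdot\Xi\,dy.$$
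The fluxes converge weakly to $b^*\nabla h$, where the symmetric matrix $b^*$ lies between the harmonic and arithmetic means of $b$.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

The argument is the standard one of Alberti et al. (2003). With $n$ the normal to $S_u$, the expression in braces in (2) equals
$$\int_{\mathcal X}\Big(p(x,u)\cdot\nabla u-\frac{|p(x,u)|^2}{4a}\Big)dx+\int_{S_u}\Big(\int_{u^-}^{u^+}p\,dt\Big)\cdot n\,d\mathcal H^1.\tag{5}$$
The integrands are at most $a|\nabla u|^2$ and $\nu$, so $\mathcal E(\mathbf 1_u)\le E(u)$.

Conversely, take compact sets $F_1\subset\mathcal X\setminus S_u$ and $F_2\subset S_u$ on which $(u,a\nabla u)$ and $(u^\pm,n)$ respectively are continuous. Denote continuous extensions by $(\tilde u,\tilde\sigma)$ and $(\tilde u^\pm,\tilde n)$, with $|\tilde n|\le1$. Put
$$p=2\zeta_1(x)\tilde\sigma(x)T_1(t-\tilde u(x))+\nu\zeta_2(x)\tilde n(x)T_2(x,t).$$
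Here $T_1$ is a narrow bump with $T_1(0)=1$, $T_2(x,\cdot)$ is the triangular probability density on $[\tilde u^-,\tilde u^+]$, and the $\zeta_i$ are cutoffs around $F_i$ with disjoint supports. This field is admissible. As $\zeta_i\downarrow\mathbf 1_{F_i}$, (5) tends to $\int_{F_1}a|\nabla u|^2+\nu\mathcal H^1(F_2)$. Lusin's theorem completes the proof. ∎

### B.2 Normalization and interior estimates

Put $l=\lambda^{-1/2}$. Measure $x$ in units of $l$, and $u,f,t$ in units of $(\nu l)^{1/2}$. Both objectives become $\nu l$ times the objectives with $\lambda=\nu=1$ on a square of side $1/l$. We use this normalization in B.3 and in the proof of Theorem 2(i).

We also extend all functions to periodic functions on $\mathbb R^2$ by even reflection. The map folding the plane onto the square is $1$-Lipschitz, so the hypotheses on $f$ persist. The smooth fit solves its equation on all of $\mathbb R^2$. A reflected minimizer is minimal under compactly supported changes, because it is minimal on each square and has no jump along the sides.

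**Lemma 1.** *Let $c\in\{\sqrt2-1,1/2\}$, let $c\le a\le1/c$, and let $\operatorname{div}(a\nabla h)=g$ in $B_R$. Put $J=\|\nabla h\|_{L^2(B_R)}+R^2\|g\|_\infty$. Then*
$$\|\nabla h\|_{L^2(B_r)}\le C(r/R)^\alpha J\qquad(r\le R).\tag{6}$$
*If $c=1/2$, then also*
$$\|\nabla h\|_{L^2(F)}\le C(|F|/R^2)^{1/4}J\qquad(F\subset B_{R/8}).\tag{7}$$

*Proof.* Take $R=1$. On a disk of radius $r$, the $a$-harmonic function $h'$ with the boundary values of $h$ has no more energy than $h$, and $\|\nabla(h-h')\|_2\le Cr^2\|g\|_\infty$. By (F3), $D(r)=(\int_{B_r}a|\nabla h|^2)^{1/2}$ therefore satisfies
$$D(r/2)\le2^{-\alpha}D(r)+Cr^2\|g\|_\infty.$$
Iteration gives (6).

Now let $c=1/2$, and suppose first that $g=0$. Let $h^*$ be a stream function of $a\nabla h$, so that $h+ih^*$ has Jacobian $a|\nabla h|^2$ and distortion $\max(a,1/a)\le2$. By Stoilow factorization, $h+ih^*=H\circ\Phi$, with $H$ holomorphic and $\Phi$ as in (F4) for $K=2$. By Mori's theorem, $\Phi(B_{1/2})$ stays a fixed distance from the unit circle (see Astala et al., 2009, for both facts). Since $\int_{B_1}|H'|^2=\int_{B_1}a|\nabla h|^2$, we get $|H'|\le CJ$ on $\Phi(B_{1/2})$. For $F\subset B_{1/2}$ it follows that
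$$\int_Fa|\nabla h|^2=\int_{\Phi(F)}|H'|^2\le CJ^2|F|^{1/2}.\tag{8}$$

For general $g$, subdivide $[-1/8,1/8]^2$ dyadically. For a square $P$ of generation $k\ge0$, let $B_P$ be the concentric disk of radius $2^{-k}$, and let $h_P$ be the $a$-harmonic replacement of $h$ in $B_P$. If $\hat P$ is the parent of $P$, then $B_P\subset B_{\hat P}$. The difference $h_P-h_{\hat P}$ is $a$-harmonic in $B_P$, with gradient of $L^2$ norm at most $C4^{-k}\|g\|_\infty$. By the scaled form of (8) and Cauchy–Schwarz over the $4^k$ squares,
$$\sum_P\int_{F\cap P}|\nabla(h_P-h_{\hat P})|^2\le C8^{-k}\|g\|_\infty^2\sum_P|F\cap P|^{1/2}\le C4^{-k}\|g\|_\infty^2|F|^{1/2}.$$
The fields $\sum_P\mathbf 1_P\nabla h_P$ converge to $\nabla h$ in $L^2$ of the square as $k\to\infty$. Sum the square roots over $k\ge1$ and apply (8) in generation $0$. ∎

### B.3 Proof of Theorem 1(i)

Write $\varepsilon=\varepsilon_0\le1$. After normalization, (3) gives $|f(x)-f(y)|\le\varepsilon(1+|x-y|)$. Put
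$$\sigma=a\nabla w,\qquad g=\operatorname{div}\sigma=a(w-f),\qquad\beta=\tfrac8\pi\arctan\tfrac12-1\in(0,1).$$
We construct a field $Q(x,s)\in\mathbb R^2$, periodic in $x$ and independent of $s$ for $|s|\ge1$, such that
$$|Q|\le\tfrac14,\qquad 2|\partial_sQ-\sigma|^2+\operatorname{div}_xQ-sg\le\tfrac18s^2.\tag{9}$$
The variable $s$ is the height above the graph of $w$. The field $s\sigma$ satisfies the second condition but is unbounded. At height $|s|\approx2^{-k}$ we therefore truncate $\sigma$ at level $2^k$ without changing its divergence, and add a corrector that absorbs the error.

*Step 1: Bounds on the flux.* Fix $x_0$, and let $f_0=f(x_0)$ and $\eta=e^{-|x-x_0|/4}$. Testing the equation with $(w-f_0)\eta^2$ and using $|\nabla\eta|\le\eta/4$ gives
$$\int\big(|\nabla w|^2+(w-f_0)^2\big)\eta^2\le C\int(f-f_0)^2\eta^2\le C\varepsilon^2.$$
By (F2), $|w-f_0|\le C\varepsilon$ on $B_1(x_0)$, and hence $\|g\|_\infty\le C\varepsilon$. Apply (7) with $R=8r$ and (6) with $R=8$. For every disk $B_r$ with $r\le1$,
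$$\int_F|\sigma|^2\le C\varepsilon^2r^\beta|F|^{1/2}\qquad(F\subset B_r).\tag{10}$$

*Step 2: Truncation.* We claim that there are periodic fields $\sigma_k$ with $\sigma_0=0$, $|\sigma_k|\le2^k/16$ and $\operatorname{div}\sigma_k=g$ for $k\ge1$, such that $V_k=|\sigma-\sigma_k|^2$ satisfies
$$\int_{B_r}V_k\le C\varepsilon^2\min\big(r^{1+\beta},\,4^{-k}r^{2\beta}\big)\qquad(r\le1,\ k\ge0).\tag{11}$$
For $k=0$ this follows from (10).

Let $G\ge0$ be the fundamental solution of $1-\Delta$. On $B_1(0)$ it satisfies $G\le C\log(2/|x|)$ and $|\nabla G|\le C/|x|$, and both decay exponentially at infinity. The field
$$\sigma^\flat=G*\sigma-\nabla G*g$$
is bounded by $C\varepsilon$ and has the same divergence and mean as $\sigma$. Thus $\sigma=\sigma^\flat+\nabla^\perp\Psi$ with $\Psi\in H^1_{\rm loc}$ periodic, and $\nabla\Psi$ satisfies (10).

The maximal function $M$ of $|\nabla\Psi|$ also satisfies (10). Indeed, $\sup_F|F|^{-1/4}\|\cdot\|_{L^2(F)}$ is equivalent to the norm of $L^{4,\infty}$, on which the maximal operator is bounded. This controls averages over radii at most $r$, which involve only $B_{2r}$. Averages over larger radii are at most $C\varepsilon r^{(\beta-1)/2}$. They contribute at most $C\varepsilon^2r^{\beta-1}|F|\le C\varepsilon^2r^\beta|F|^{1/2}$.

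Apply this to $F=B_r\cap\{M>\tau\}$. Since $\tau^2|F|\le\int_FM^2$, we obtain $|F|^{1/2}\le C\varepsilon^2r^\beta\tau^{-2}$, and so
$$\int_{B_r\cap\{M>\tau\}}M^2\le C\varepsilon^2\min\big(r^{1+\beta},\tau^{-2}r^{2\beta}\big).\tag{12}$$

We now use Lipschitz truncation (Acerbi and Fusco, 1984). Let $\tau=c_02^k$ with $c_0$ a small absolute constant. For small $\varepsilon$ the set $\{M\le\tau\}$ has positive measure, and $\Psi$ is $C\tau$-Lipschitz on it, up to a null set. Let $\Psi_k$ be the McShane extension, which is periodic, and put $\sigma_k=\sigma^\flat+\nabla^\perp\Psi_k$. Then $|\sigma_k|\le C\varepsilon+C\tau\le2^k/16$ and $V_k\le CM^2\mathbf 1_{\{M>\tau\}}$. So (12) gives (11).

*Step 3: Correctors.* Let $A\ge1$ be an absolute constant, fixed in Step 4. For small $\varepsilon$, there are periodic fields $Y_k$ with
$$|Y_k|\le\tfrac18,\qquad\operatorname{div}Y_k+AV_k+A4^k|Y_k|^2\le4^{-k}/64.\tag{13}$$
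To see this, let $z=G*V_k$, so that $\Delta z=z-V_k$. Summing the two bounds in (11) over dyadic annuli, and using $\beta>0$, gives
$$0\le z\le Z:=C_1\varepsilon^24^{-k},\qquad|\nabla z|\le C\varepsilon^2.$$
Set $Y_k=A(2-z/Z)\nabla z$. Since $1\le2-z/Z\le2$,
$$\operatorname{div}Y_k=A(2-z/Z)(z-V_k)-\frac{A|\nabla z|^2}Z\le2AZ-AV_k-\frac{|Y_k|^2}{4AZ}.$$
This gives (13) once $\varepsilon$ is small in terms of $A$ and $C_1$. Integrating (13) over a period shows that $\int V_k=O(4^{-k})$ and $\int|Y_k|^2=O(16^{-k})$.

*Step 4: Assembling the field.* Choose smooth even functions $\chi_k(s)\ge0$ with $\sum_{k\ge0}\chi_k^2=1$ for $s\ne0$ and $|\chi_k'|\le C2^k$. For $k\ge1$ let $\chi_k$ vanish unless $2^{-k-1}<|s|<2^{1-k}$, and let $\chi_0$ vanish for $|s|\le1/2$. At most two of them are non-zero at any point. Define
$$Q(x,s)=\sum_{k\ge0}\chi_k(s)^2\big(s\sigma_k(x)+Y_k(x)\big).$$
Then $|Q|\le1/8+1/8$, and $Q=Y_0$ for $|s|\ge1$. Since $\sum_k(s\chi_k^2)'=1$,
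$$\partial_sQ-\sigma=\sum_k\big[(s\chi_k^2)'(\sigma_k-\sigma)+2\chi_k\chi_k'Y_k\big].$$
We have $|(s\chi_k^2)'|\le C\chi_k$. Hence, for an absolute constant $A$,
$$2|\partial_sQ-\sigma|^2\le A\sum_k\chi_k^2\big(V_k+4^k|Y_k|^2\big).$$
Moreover $\operatorname{div}_xQ-sg=-\chi_0^2sg+\sum_k\chi_k^2\operatorname{div}Y_k$. Where $\chi_k\ne0$ we have $4^{-k}\le4s^2$. By (13), the left side of the second inequality in (9) is at most $C\varepsilon s^2+s^2/16\le s^2/8$.

By the last sentence of Step 3, $Q(\cdot,s)\to0$ in $L^2_{\rm loc}$ as $s\to0$, and $\partial_sQ(\cdot,s)$ stays bounded in $L^2_{\rm loc}$. So $\partial_sQ$ has no singular part at $s=0$, and (9) holds in the sense of distributions.

*Step 5: Conclusion.* The conditions (9) are convex in $Q$ and invariant under reflection in the sides of the square. By averaging we may assume that $Q$ is equivariant under these reflections.

Mollify at scale $\delta$ with a product kernel that is even in each variable. The result $Q_\delta$ is smooth, is bounded by $1/4$, and has zero normal component on the sides. By Jensen's inequality it satisfies (9) with $\sigma_\delta,g_\delta,s^2+\delta^2$ in place of $\sigma,g,s^2$. Consequently
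$$|\partial_sQ_\delta-\sigma|^2+\operatorname{div}_xQ_\delta-sg\le\tfrac18s^2+R_\delta,\tag{14}$$
where $R_\delta=\delta^2+2|\sigma-\sigma_\delta|^2+|s||g-g_\delta|$.

Let $\mathcal E(v)<\infty$, so that $\iint t^2\,d\mu_x\,dx<\infty$. For a cutoff $0\le\zeta\le1$ supported in the square, put $q(x,t)=2\zeta(x)Q_\delta(x,t-w(x))$. Then $p=\partial_tq$ is admissible in (2), and
$$\int p\cdot D_xv=-\iint\operatorname{div}_xq\,d\mu_x\,dx.$$
For smooth $w$ this is integration by parts. In general, approximate $w$ uniformly and in $H^1$.

Let $\zeta\to1$ through products of piecewise linear cutoffs in $x_1$ and $x_2$. Since the normal component of $Q_\delta$ vanishes on the sides, $\nabla\zeta\cdot Q_\delta$ stays bounded and tends to zero. With $s=t-w(x)$ we obtain
$$\begin{aligned}\mathcal E(v)&\ge\iint\Big[a(t-f)^2-2\operatorname{div}_xQ_\delta+2\partial_sQ_\delta\cdot\nabla w-\frac{|\partial_sQ_\delta|^2}a\Big]d\mu_x\,dx\\&=E(w)+\iint\Big[as^2+2sg-2\operatorname{div}_xQ_\delta-\frac{|\partial_sQ_\delta-\sigma|^2}a\Big]d\mu_x\,dx.\end{aligned}$$
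By (14) and $a\ge1/2$, the last bracket is at least $as^2-s^2/4-2R_\delta\ge as^2/2-2R_\delta$. The integral of $R_\delta$ tends to zero with $\delta$, which proves (4). The remaining claims follow from Proposition 1. ∎

### B.4 Proof of Theorem 2(i)

At $\alpha=1/2$, the quantity $r^{-1}\int_{B_r}|\nabla h|^2$ need not decay as $r\to0$, so the usual iteration over small scales has no margin. We instead iterate over disks that shrink to a fixed disk.

**Lemma 2.** *Let $1\le\rho\le3$. Let $\varphi\in SBV(\mathbb R^2)$ vanish outside $B_\rho$, with $\nabla\varphi\in L^2$ and $\ell=\mathcal H^1(S_\varphi)$ sufficiently small. There is $\psi\in H_0^1(B_\rho)$ with $\|\psi\|_{H^1}\le C\|\nabla\varphi\|_2$ that equals $\varphi$ outside a union of disks of total radius at most $C\ell$.*

*Proof.* Apply (F5) to $(\varphi,0)$. The resulting field $W$ vanishes on at least half of $B_4\setminus B_3$, so Korn's inequality gives $\|W\|_{H^1}\le C\|\nabla\varphi\|_2$. Let $x^*=(2\rho-|x|)x/|x|$, and let $\zeta$ be a cutoff equal to $1$ on $\partial B_\rho$ and to $0$ on $B_{\rho-1/2}$. Take $\psi(x)=W_1(x)-\zeta(x)W_1(x^*)$. The reflection $x\mapsto x^*$ is bi-Lipschitz on the relevant annulus. So the additional exceptional set is also covered by disks of total radius $C\ell$. ∎

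Normalize as in B.2, with $x$ at the origin. Then $f$ is $L'$-Lipschitz on $B_{C_*}$, where $L'^4=L^4/(\lambda\nu^2)\le1/C_*$. We take $C_*$ to be an integer and assume $f(0)=0$. Let $u$ be a minimizer and put $\ell(r)=\mathcal H^1(S_u\cap B_r)$.

*Step 1: Small energy.* Let $E_r$ be the energy of $u$ in $B_r$. Replacing $u$ by $f$ in $B_{C_*}$ gives $E_{C_*}\le2\pi C_*+CL'^2C_*^2$. For $r+1\le C_*$, compare $u$ with $\zeta f+(1-\zeta)u$, where $\zeta$ is a cutoff between $B_r$ and $B_{r+1}$. This gives
$$E_r\le C(E_{r+1}-E_r)+CL'^2(r+1)^2.$$
Hence $E_r\le\vartheta E_{r+1}+CL'^2(r+1)^2$ with an absolute $\vartheta<1$. Iteration yields $E_4\le CC_*\vartheta^{C_*}+CL'^2$. Given any $\varepsilon>0$, a large enough $C_*$ therefore ensures
$$\sup_{B_4}|f|\le\varepsilon,\qquad\int_{B_4}(|\nabla u|^2+u^2)+\ell(4)\le\varepsilon^2.$$

*Step 2: Iteration.* We choose good radii $\rho_k$ in $I_k=(1+2^{-k},1+\frac322^{-k})$, so that $\rho_k-\rho_{k+1}\ge2^{-k-2}$. Let $h_k$ solve $\operatorname{div}(a\nabla h_k)=a(h_k-f)$ in $B_{\rho_k}$ with the boundary values of $u$. Write $\|\varphi\|_F^2=\int_F(|\nabla\varphi|^2+\varphi^2)$ and
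$$e_k=\|u-h_k\|_{B_{\rho_k}}^2+\ell(\rho_k).$$
By (F1) we can choose $\rho_0$ with $\|u\|_{H^1(\partial B_{\rho_0})}\le C\varepsilon$. Then $\|h_0\|_{B_{\rho_0}}\le C\varepsilon$ and $e_0\le C_0\varepsilon^2$.

Let $\gamma=2-4/p_0>0$, and fix $\Lambda\ge16$ with $\Lambda^\gamma\ge2$. We prove by induction that $e_k\le C_0\varepsilon^2\Lambda^{-k}$.

Assume this up to index $k$. Then $\ell(\rho_k)\le|I_{k+1}|/2$, so there is a good $\rho_{k+1}\in I_{k+1}$ with $\|u-h_k\|_{H^1(\partial B_{\rho_{k+1}})}^2\le C2^ke_k$. By (F2), the difference $d_k=h_{k+1}-h_k$ satisfies
$$\|d_k\|_{W^{1,p_0}(B_{\rho_{k+1}})}^2\le C2^ke_k.\tag{15}$$

Put $B=B_{\rho_{k+1}}$. For $j<k$, this disk lies at distance at least $2^{-j-3}$ from the boundary of the domain of $d_j$. Use (F2), (6) with $\alpha=1/2$, and (15) at index $j$. They give $\|d_j\|_{D\cap B}^2\le C4^je_jr$ for every disk $D$ of radius $r$. In the same way $\|h_0\|_{D\cap B}^2\le C\varepsilon^2r$. Since $h_k=h_0+\sum_{j<k}d_j$ and $\sum_{j<k}(4^je_j)^{1/2}\le C\varepsilon$,
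$$\|h_k\|_{D\cap B}^2\le C\varepsilon^2r.\tag{16}$$

Let $h=h_{k+1}$ and $\ell=\ell(\rho_{k+1})\le e_k$. Let $\varphi=u-h$ in $B$, extended by zero. Take $\psi$ from Lemma 2, with exceptional set $\omega\subset B$. Compare $u$ with $h$ in $B$, and test the equation for $h$ with $\psi$. The result is
$$\int_Ba(|\nabla\varphi|^2+\varphi^2)+\ell\le-2\int_\omega a\big[\nabla h\cdot\nabla(\varphi-\psi)+(h-f)(\varphi-\psi)\big].$$
Since $\|\varphi-\psi\|_B\le C\|\varphi\|_B$, Young's inequality gives
$$e_{k+1}\le C\Big(\|h_k\|_\omega^2+\|d_k\|_\omega^2+\int_\omega f^2\Big).$$
By (16), the first and third terms are at most $C\varepsilon^2\ell\le C\varepsilon^2e_{k+1}$, and they can be absorbed on the left. For the second, use Hölder's inequality, (15) and $|\omega|\le C\ell^2\le Ce_k^2$. We obtain
$$e_{k+1}\le C2^ke_k^{1+\gamma}\le C(C_0\varepsilon^2)^\gamma e_k\le e_k/\Lambda,$$
provided $\varepsilon$ is below an absolute constant. This closes the induction.

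Thus $\ell(1)\le e_k\to0$. So $u\in H^1(B_1)$. It solves the linear equation there and is continuous by (F2). ∎

### B.5 Generic designs

For $h\in H^1(U)$ define
$$N_1(h)=\sup_{F\subset U}|F|^{-1/2}\int_F|\nabla h|^2,\qquad N_2(h)=\sup_{B_r\subset U}\frac1r\int_{B_r}|\nabla h|^2.$$
Both are weakly lower semicontinuous. *Case 1* means $i=1$ and $c<1/2$. *Case 2* means $i=2$ and $c<\sqrt2-1$.

**Lemma 3.** *In either case, let $\gamma_0\in(c,1/c)$ and $0<\vartheta<1/2$. There are a line $\mathsf L$ through the origin and a $\mathbb Z^2$-periodic $b$ with values in $[c,1/c]$, equal to $\gamma_0$ outside $\mathbb Z^2+B_\vartheta$, with the following property. If $h_j\rightharpoonup h$ in $H^1(U)$, and both $\|\operatorname{div}(b(jx)\nabla h_j)\|_\infty$ and $N_i(h_j)$ are bounded, then $\nabla h\in\mathsf L$ almost everywhere.*

*Proof in Case 1.* Fix $p$ with $2/(1-c)<p<4$. A bound on $N_1$ implies an $L^p$ bound on the gradient. By (F6), it suffices to find $b$ with $W_{e_1}\notin L^p$, since $\{e:W_e\in L^p\}$ is then a proper subspace. We use coated ellipses (Milton, 2002, Chapter 7).

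Call $(b,H)$ a *neutral inclusion for $\gamma$* if $\operatorname{div}(b\nabla H)=0$ in $\mathbb R^2$, and $b=\gamma$ and $H=x_1$ outside an ellipse. A *core* is an open subset of the ellipse on which $b$ is a constant $\gamma'$ and $\nabla H=M_0e_1$, for a constant $M_0>0$.

Let $(b',H')$ be neutral for $\gamma'$. By Vitali's theorem we can fill the core, up to a null set, with disjoint scaled translates of its ellipse. In each copy, use the rescaled $b'$ and add to $H$ the rescaled function $M_0(H'-x_1)$. The result is still neutral for $\gamma$.

For $\kappa\in(-1,1)$, let $P(\tau)=e^\tau+\kappa e^{-\tau}$. Use the conformal coordinates $x=(P\cos\theta,P'\sin\theta)$, $\tau\ge0$. Give the interior of the ellipse $\tau=0$ conductivity $\gamma'$ and potential $x_1$. Surround it by a coating of conductivity $b_0\in\{c,1/c\}$ and potential $R(\tau)\cos\theta$, where $R''=R$. Define $M(\tau)$ and $\gamma(\tau)$ by
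$$R=MP,\qquad b_0R'=\gamma MP'.$$
Potential and flux are continuous at $\tau=0$ if $M(0)=1$ and $\gamma(0)=\gamma'$. If the coating ends at $\tau$, they match the potential $M(\tau)x_1$ in a medium of conductivity $\gamma(\tau)$. Dividing by $M(\tau)$ gives a neutral inclusion for $\gamma(\tau)$ with core field $e_1/M(\tau)$.

Let $s=\log(\pi PP')$ be the logarithm of the enclosed area, and let $m=P'^2/(P^2+P'^2)$. Differentiation gives
$$\frac{d\log M}{ds}=m\Big(\frac\gamma{b_0}-1\Big),\qquad\frac{d\log(\gamma M)}{ds}=(1-m)\Big(\frac{b_0}\gamma-1\Big).\tag{17}$$
The choice of $\kappa$ gives $m(0)$ any value in $(0,1)$. Below, $o(1)$ denotes errors made small by choosing first the two shapes and then $\delta$.

- Coat a core of conductivity $1$ with $b_0=1/c$ and $m$ near $1$, until $s$ has increased by $\delta$. By (17), the inclusion is neutral for some $\gamma_1=e^{(1-c+o(1))\delta}$, and its core field has size $e^{(1-c+o(1))\delta}$.
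- Coat a core of conductivity $\gamma_1$ with $b_0=c$ and $m$ near $0$. By (17), $\gamma$ returns to $1$ when $s$ has increased by $(1+o(1))\delta$. The core field has size $e^{o(1)\delta}$.

Fill the core of the second inclusion with copies of the first. The result is neutral for $1$ and has a core of conductivity $1$. This core has area fraction $\phi=e^{-(2+o(1))\delta}$ and field of size $M_0=e^{(1-c+o(1))\delta}$. We can therefore arrange that
$$\phi M_0^2<1<\phi M_0^p.$$
Fill the core with copies of this same inclusion, and repeat indefinitely. The coefficients converge almost everywhere. The potentials converge in $H^1_{\rm loc}$ because $\phi M_0^2<1$. The limit is neutral for $1$, and the integral of $|\nabla H|^p$ over its ellipse is a positive multiple of $\sum_n(\phi M_0^p)^n=\infty$.

Finally, for $\kappa=0$ we have $m\equiv1/2$, and (17) drives $\gamma$ monotonically from $1$ towards $b_0$. So some coated disk with a core of conductivity $1$ is neutral for $\gamma_0$. Fill its core with the limit inclusion, shrink it into $B_\vartheta$ and repeat it periodically. Then $W_{e_1}=\nabla H\notin L^p$. ∎

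*Proof in Case 2.* In $B_\vartheta$, let $b=1/c$ where $|x_2|<|x_1|$, and $b=c$ elsewhere. Let $\alpha=\frac4\pi\arctan c<1/2$. Define $\Theta$ by $\Theta(\theta+\pi)=-\Theta(\theta)$ and
$$\Theta(\theta)=\begin{cases}\cos\alpha\theta,&|\theta|\le\pi/4,\\ c^{-1}\sin\alpha(\pi/2-\theta),&|\theta-\pi/2|\le\pi/4.\end{cases}$$
Since $\tan(\alpha\pi/4)=c$, both $\Theta$ and $b\Theta'$ are continuous. Thus $(b\Theta')'=-\alpha^2b\Theta$, and $\Theta$ has the sign of $\cos\theta$.

Let $\Xi=\mathbf 1_{B_\vartheta}b\Theta'e_\theta$, extended periodically, where $e_\theta$ is the angular unit vector. For a function $h$ put $m_h(r)=\int_0^{2\pi}bh\Theta\,d\theta$. Then for $r\le\vartheta$,
$$\int_{B_r}\nabla h\cdot\Xi=\alpha^2\int_0^rm_h.\tag{18}$$

If $\operatorname{div}(b\nabla h)=g$ is bounded, then $m_h''+m_h'/r-\alpha^2m_h/r^2=\int g\Theta\,d\theta$. Hence
$$m_h=\kappa_+r^\alpha+\kappa_-r^{-\alpha}+O(r^2\|g\|_\infty).$$
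If also $N_2(h)<\infty$, the left side of (18) is $O(r^{3/2})$. As $\alpha<1/2$, this forces $\kappa_\pm=0$, and (18) is $O(r^3\|g\|_\infty)$.

Apply this to $h_j$ in each cell of side $1/j$ inside $U$. The integral of $\nabla h_j\cdot\Xi(jx)$ over the cell is $O(j^{-3})$, so $\nabla h_j\cdot\Xi(jx)\rightharpoonup0$. By (F6), the limit gradient lies almost everywhere in the kernel of $e\mapsto\int W_e\cdot\Xi$.

It remains to check that this functional is non-zero. Write $W_{e_1}=\nabla H$. By symmetry we may take $H$ odd in $x_1$, and then $H=0$ on $x_1=0$ and $H=1/2$ on $x_1=1/2$. By the maximum principle, $H$ has the sign of $x_1$ in $B_\vartheta$. So $m_H>0$, and (18) gives $\int W_{e_1}\cdot\Xi>0$. ∎

**Lemma 4.** *In either case, a generic $a\in\mathcal D(c)$ has the following property. If $B\subset\mathcal X$ is a disk, $h\in H^1(B)$, $\operatorname{div}(a\nabla h)\in L^\infty(B)$ and $N_i(h)<\infty$, then $h$ is constant.*

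*Proof.* Fix a disk $B\Subset\mathcal X$ with rational centre and radius, and $n\in\mathbb N$. Let $\mathcal F$ be the set of designs for which some $h\in H^1(B)$ satisfies
$$\|h\|_{H^1},\ \|\operatorname{div}(a\nabla h)\|_\infty,\ N_i(h)\le n,\qquad\int_Bh=0,\qquad\|h\|_2\ge1/n.\tag{19}$$
Every design violating the conclusion lies in one of these countably many sets. By weak compactness and Rellich's theorem, $\mathcal F$ is closed. We show that it has empty interior.

Otherwise $\mathcal F$ contains a neighbourhood of a density $a_0\in C(\overline{\mathcal X})$ with values in $(c,1/c)$. Cut $B$ into pieces by a chessboard of mesh $1/m$. For each piece take $b$ from Lemma 3, with $\vartheta=1/m$ and $\gamma_0$ a value of $a_0$ on that piece. Rotate $b$ so that $\mathsf L$ is vertical on black pieces and horizontal on white ones.

Let $a_{m,j}(x)=b(jx)$ on each piece. Outside $B$, let $a_{m,j}$ be $a_0$ plus the constant that restores unit mass. For large $m$, and $j$ large in terms of $m$, this density lies in $\mathcal F$. Choose $h_{m,j}$ as in (19).

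Let $j\to\infty$ along a subsequence. By Lemma 3, the weak limit $h_m$ has $\partial_1h_m=0$ on black pieces and $\partial_2h_m=0$ on white pieces. By (F6), $\|\operatorname{div}(A_m\nabla h_m)\|_\infty\le n$ for matrix fields $A_m$ that converge uniformly to $a_0I$.

It follows that $\operatorname{div}(a_0\nabla h_m)$ is precompact in $H^{-1}(B)$. A subsequence of $h_m$ therefore converges to some $h$ strongly in $H^1_{\rm loc}(B)$ and in $L^2(B)$. The indicator of each colour converges weakly to $1/2$, so $\partial_1h=\partial_2h=0$. This contradicts $\int_Bh=0$ and $\|h\|_2\ge1/n$. ∎

### B.6 Proof of Theorem 1(ii)

The next lemma applies the competitor of Carioni and Patrini (2026) to the weighted problem.

**Lemma 5.** *Let $a\in\mathcal D(c)$, let $u\in SBV(\mathcal X)$ be bounded with $E(u)<\infty$, and let $\varphi>0$ be Lipschitz on $\overline{\mathcal X}$. For $\tau>0$ put $F=\{\varphi=1,\ |\nabla u|>\tau\}$. Then*
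$$\inf\mathcal E\le E(u)-\frac c2\int_F|\nabla u|^2+\frac{\nu^2}{3c^3\tau^2}\int_{\mathcal X}(|\nabla\varphi|^2+\lambda\varphi^2).\tag{20}$$

*Proof.* Let $T=\nu/(c\tau)$, and let $v$ be the average of $\mathbf 1_{u+zT\varphi}$ over $z$ uniform on $[-1,1]$. It is a locally Lipschitz function of $(t-u,\varphi)$, so $v\in\mathcal C$. Its fidelity term exceeds that of $u$ by $\frac13\lambda T^2\int a\varphi^2$.

For an admissible $p$, average (5) over $z$. The jump term is at most $\nu\mathcal H^1(S_u)$. Outside $F$, the averaged bulk integrand is at most $a(|\nabla u|^2+T^2|\nabla\varphi|^2/3)$. On $F$ we have $\nabla\varphi=0$ almost everywhere, and the averaged integrand is at most
$$\frac1{2T}\int_{u-T}^{u+T}p\,dt\cdot\nabla u\le\frac{\nu|\nabla u|}{2T}\le\frac c2|\nabla u|^2\le\Big(a-\frac c2\Big)|\nabla u|^2.$$
Adding these bounds and using $a\le1/c$ gives (20). ∎

Let $a$ be as in Case 1 of Lemma 4, and let $u$ minimize $E$. Constants may now depend on $c,\lambda,\nu$ and $f$. If the relaxation is tight, then for all $\varphi$ and $\tau$,
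$$\int_{\{\varphi=1,\ |\nabla u|>\tau\}}|\nabla u|^2\le\frac{2\nu^2}{3c^4\tau^2}\int_{\mathcal X}(|\nabla\varphi|^2+\lambda\varphi^2).\tag{21}$$
We show that (21) forces $f$ to be flat.

By approximation, (21) holds for $\varphi\ge0$. For $F\subset\{\varphi=1\}$, split $\int_F|\nabla u|^2$ at level $\tau$ and optimize in $\tau$. This gives
$$\int_F|\nabla u|^2\le C|F|^{1/2}\|\varphi\|_{H^1}.$$
With $\varphi\equiv1$, we see that $N_1(u)<\infty$ on any disk where $u$ is of class $H^1$. Next let $\varphi$ be the logarithmic cutoff between $B_r(y)$ and $B_{\sqrt r}(y)$, whose $H^1$ norm tends to zero with $r$. We obtain
$$\int_{B_r(y)\cap\mathcal X}|\nabla u|^2=o(r)\quad\text{uniformly in }y.\tag{22}$$

Write $\ell(y,r)=\mathcal H^1(S_u\cap B_r(y))$. Suppose that $B_{2r}(y)\subset\mathcal X$ and $\ell(y,2r)\le r/2$. By (F1), some good $\rho\in(r,2r)$ has $\int_{\partial B_\rho}|\nabla u|^2\le Cr^{-1}\int_{B_{2r}}|\nabla u|^2$. Replace $u$ in $B_\rho(y)$ by the harmonic extension of its trace. Minimality and (22) give
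$$\ell(y,r)\le C\int_{B_{2r}(y)}|\nabla u|^2+Cr^2=o(r).$$
For small $r$ this is at most $r/4$, so the hypothesis passes from $r$ to $r/2$. By induction, $S_u$ has density zero at $y$.

For almost every $x$ there are arbitrarily small $r$ with $\ell(x,3r)\le r/2$. The argument then applies at every $y\in B_r(x)$, and (F1) gives $\ell(x,r)=0$. On this disk $u$ is of class $H^1$, $\operatorname{div}(a\nabla u)=\lambda a(u-f)$ is bounded, and $N_1(u)<\infty$. By Lemma 4, $u$ is constant there. The equation then gives $f=u$ on the disk. Hence $f$ is flat. ∎

### B.7 Proof of Theorem 2(ii)

Let $a$ be as in Case 2 of Lemma 4. Let $u$ be a minimizer with $\mathcal H^1(S_u\cap B)=0$. Then $u\in H^1(B)$ and $\operatorname{div}(a\nabla u)=\lambda a(u-f)$ is bounded. Replacing $u$ by zero in a disk $B_r\subset B$ gives
$$\int_{B_r}a|\nabla u|^2\le2\pi\nu r+Cr^2,$$
so $N_2(u)<\infty$. By Lemma 4, $u$ is constant on $B$, and the equation gives $f=u$ there. ∎

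### B.8 Proofs of the corollaries

*Corollary 1.* Let $c\ge\sqrt2-1$ and $\delta>0$. The function $f$ is Lipschitz on the set of points at distance at least $\delta/2$ from $S_f$. By Theorem 2(i), $S_{u_\lambda}$ lies within distance $\delta$ of $S_f$ for all large $\lambda$.

Conversely, $E(u_\lambda)\le E(f)$, and $E(f)$ does not depend on $\lambda$. So $u_\lambda\to f$ in $L^2$ with bounded energy. For any disk $B$ centred on $S_f$, lower semicontinuity gives
$$\liminf_{\lambda\to\infty}\mathcal H^1(S_{u_\lambda}\cap B)\ge\mathcal H^1(S_f\cap B)>0.$$
Covering $S_f$ by finitely many such disks of radius $\delta$ proves the convergence. If $c<\sqrt2-1$, the statement fails for $f(x)=x_1$ by Theorem 2(ii). ∎

*Corollary 2.* We indicate the design by a subscript. Smooth densities are dense in $\mathcal D(c)$, by reflection and mollification. Let $a_j\to a$ in $L^1$. Then $E_{a_j}(u)\to E_a(u)$ for each bounded $u$ of finite energy. Moreover $\liminf_j\min E_{a_j}\ge\min E_a$. This follows from Ambrosio's theorems, since $\nabla u_j\rightharpoonup\nabla u$ in $L^2$ implies $\sqrt{a_j}\nabla u_j\rightharpoonup\sqrt a\nabla u$. The same inequality holds for the minima over $H^1$.

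Let $c<1/2$, let $a$ be generic, and let $u$ minimize $E_a$. Since $f$ is not flat, B.6 shows that (21) fails for some $\varphi$ and $\tau$. The last two terms of (20) do not depend on the design. So there is $\delta>0$ with $\inf\mathcal E_{a_j}\le E_{a_j}(u)-\delta$ for all $j$. For smooth $a_j$ close enough to $a$, the right side is less than $\min E_{a_j}$.

Let $c<\sqrt2-1$, and again let $a$ be generic and $u$ a minimizer. Theorem 2(ii) gives $E_a(u)<\min_{H^1}E_a$. This strict inequality persists for smooth $a_j$ close to $a$. Hence no minimizer of $E_{a_j}$ lies in $H^1$, and each has a jump set of positive length. ∎
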